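# Map Learning at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot exploring an unfamiliar place may take wrong turns without noticing, and may recognize only a few of the locations it visits. Basye and Dean showed how such a robot can learn nearly shortest routes between these landmarks. Their method enumerates all short sequences of directions, and takes time exponential in the largest distance $r$ from a location to its nearest landmark. We show that the enumeration can be replaced by polynomially many experiments. The exponent then depends on the expected number of *wrong turns* in $r$ steps, rather than on $r$. We also prove a matching lower bound. Together these results determine, up to polynomial factors, how the cost of learning depends on the spacing of landmarks, the reliability of the robot, and the quality of the routes.

## 1 Introduction

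A map should tell a robot how to get from one recognizable place to another. Learning one is hard for two reasons. Since most places look alike, the robot cannot tell whether a new sequence of directions leads somewhere new. Since its movements are unreliable, it cannot be sure that it followed the sequence at all.

Basye and Dean [1989] study a robot that moves as intended with probability $\alpha>1/2$, and that guesses with accuracy $\gamma>1/2$ whether it has followed a path correctly. Their main theorem provides routes within a factor $c/(c-2)$ of shortest, with probability $1-\delta$. The time is polynomial in $1/\delta$, $1/(2\gamma-1)$ and the size of the graph, and exponential in $r$. The method pays exponentially for both difficulties. In a graph of degree $d$, merely collecting its candidate paths takes at least $(d/\alpha)^{cr}$ attempts.

We show that the first difficulty costs only a polynomial factor. For routes of the same quality, we obtain the following.

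- The exponential factor drops to $\alpha^{-2cr}$, whatever the degree, and the dependence on $1/\delta$ becomes polylogarithmic. On a graph with $n$ vertices, this factor is polynomial whenever $(1-\alpha)cr=O(\log n)$, even if $r$ is a power of $n$.
- A robot that knows how its errors are distributed needs no guesses. The factor is then $(2\alpha-1)^{-2cr}$.
- Both factors are optimal, including the constants in their exponents (the first for each fixed $\gamma<1$).

Theorems 1 and 2 give the precise statements for every approximation factor and every $\gamma$.

## 2 Spatial Modeling

The environment is a connected, simple, undirected graph $G=(V,E)$ with at most $n$ vertices. The edges at each vertex carry distinct labels from $\{1,\dots,d\}$, where $d\le n$. The labels at the two ends of an edge need not be related. A *word* is a sequence of labels. We write $v\cdot w$ for the vertex reached by following $w$ from $v$ without error. It is undefined if $w$ calls for a label that is not present.

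A nonempty set $D\subseteq V$ consists of *landmarks*. The robot senses which labels are present at its vertex, whether the vertex is a landmark, and, if so, which landmark it is. It does not sense the label of the edge by which it arrived. The *depth* of a vertex is its distance from $D$, and the *landmark distribution parameter* $r$ is the largest depth.

The robot learns the *local connectivity within radius $L$* if it finds a shortest word from $A$ to $B$ for all landmarks with $\operatorname{dist}(A,B)\le L$. It learns the *global connectivity within a factor $s$* if, for all landmarks $A$ and $B$, it finds a word $w$ with $A\cdot w=B$ and $|w|\le s\operatorname{dist}(A,B)$.

### 2.1 Modeling Uncertainty

When the robot at $v$ attempts label $a$, it follows label $b$ with probability $Q_v(a,b)$, independently of the past. We assume $Q_v(a,a)\ge\alpha>1/2$, and call a move with $b\ne a$ a *slip*.

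A lost robot recovers by attempting uniformly random labels among those present. Let the integer $\tau$ bound the expected time this walk takes to reach any given landmark from any vertex. Basye and Dean take this time to be polynomial. We keep it as a parameter, and show in Section 4 that some such assumption is necessary. Call the slips *balanced* if every $Q_v$ is doubly stochastic, as happens when slips have a common probability and are spread evenly over the unintended edges. The walk is then a simple random walk, whose expected hitting times are at most $2|E|(|V|-1)$ [Aleliunas *et al.*, 1979]. In that case we may take $\tau=dn^2$.

The robot is given $n,d,r,\alpha,\tau$ and has at least one of two abilities.

**Guessing.** At a landmark, the robot may guess whether its moves since an earlier landmark visit were free of slips. Whatever happened, the guess is right with a known probability $\gamma>1/2$, independently of everything else. No move is covered by two guesses. This is how Basye and Dean use guesses. Like them, we treat the two kinds of wrong guess symmetrically.

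**Calibration.** The robot knows the matrix $Q_v$ of the vertex it occupies. This holds, for example, when slips have a known probability and are spread evenly.

Put $\theta=2\gamma-1$ and $\lambda=2\alpha-1$, and define

$$K_g(L)=\alpha^{-L}+\frac{\gamma(1-\gamma)}{\theta^2}\,\alpha^{-2L},\qquad K_c(L)=\lambda^{-2L}.$$

Let $K(L)$ denote $K_g(L)$ for a guessing robot, $K_c(L)$ for a calibrated robot, and the smaller of the two for a robot with both abilities.

## 3 Map Learning

We first pass from global to local connectivity. We then find the local connectivity with polynomially many short, error-free experiments, and show how an unreliable robot can simulate them. Finally we show that the resulting cost cannot be reduced by more than a polynomial factor. Throughout, $0<\delta\le1/2$.

The first lemma is due to Basye and Dean [1989] and Basye, Dean and Vitter [1989].

**Lemma 1** *Let $\ell\ge1$ be an integer. The local connectivity within radius $2r+\ell$ yields, in polynomial time, the global connectivity within a factor $1+2r/\ell$.*

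**Proof:** Take a shortest path between two landmarks, of length $\Delta>0$. Cut it into pieces of length at most $\ell$, using fewer than $\Delta/\ell$ cut points. Choose a landmark within distance $r$ of each cut point. Together with the two ends, these form a sequence of landmarks whose consecutive distances are at most $2r+\ell$ and sum to at most $\Delta+2r\Delta/\ell$. A shortest concatenation of the known local words is therefore short enough. ∎

A *probe* is a pair $(A,w)$ with $A\in D$, and its length is $|w|$. Its answer is $A\cdot w$ if that is a landmark, and "none" otherwise. An *access path* is a pair $(A,u)$ with $A\in D$ whose endpoint $A\cdot u$ has depth $|u|$.

The next lemma is the main step. We want a short list of access paths that reaches every vertex. We cannot simply discard duplicates, because distinct vertices may give the same answers to all short probes. Instead we count the access paths to each vertex, and thin the list at random in inverse proportion to that count. The count can be measured because the graph is undirected: there are as many ways to come from $D$ as to return to it.

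**Lemma 2** *Suppose that $D$ is known, and let $h=1+\lceil14r^2\ln(2n/\delta)\rceil$. There is a polynomial-time procedure that makes $O(d^2hn^2)$ probes, each of length at most $2r$, and with probability at least $1-\delta$ produces a list $U$ of at most $2hn$ access paths having every vertex as an endpoint.*

**Proof:** If $r=0$, list the landmarks with empty words. Assume $r\ge1$.

Let $V_i$ be the set of vertices of depth $i$. For $v\in V_i$, let $N(v)$ be the number of paths of length $i$ from $v$ to $D$. Then $1\le N(v)\le d^i$, and

$$N(v)=\sum_{v'\in V_i,\ v'\text{ adjacent to }v}N(v')\qquad(v\in V_{i+1}).\tag{1}$$

For a word $y$, let $\chi_y(v)$ be $1$ if $v\cdot y\in D$ and $0$ otherwise. The probe $(A,uy)$ reveals $\chi_y(A\cdot u)$, which we take to be $0$ when $A\cdot u$ is undefined.

For $i=0,\dots,r$ we construct:

(a) a list $U_i$ of access paths of length $i$, possibly with repetitions, in which each $v\in V_i$ is the endpoint of between $h(1-\frac{i}{2r})$ and $h(1+\frac{i}{2r})$ entries;

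(b) a set $S_i$ of at most $|V_i|$ words of length $i$, with rational coefficients $\beta_y$, such that $N=\sum_{y\in S_i}\beta_y\chi_y$ on $V_i$.

Since $N>0$, (b) implies that each vertex of $V_i$ is taken to $D$ by some word of $S_i$. No deeper vertex is taken to $D$ by any such word.

To start, let $U_0$ contain $h$ copies of each landmark with the empty word. Let $S_0$ consist of the empty word, with coefficient $1$, and put $S_{-1}=\emptyset$. For $i<r$, we pass to $i+1$ in three steps.

*Extension.* Form the candidate $(A,ua)$ for each entry $(A,u)$ of $U_i$ and each label $a$. Its endpoint is undefined or has depth $i-1$, $i$ or $i+1$. Discard the candidate if a word of $S_{i-1}\cup S_i$ takes its endpoint to $D$. This removes exactly the candidates of depth $i-1$ or $i$. For each remaining candidate, with endpoint $v$, use probes to evaluate

$$\sum_{b=1}^{d}\ \sum_{y\in S_i}\beta_y\,\chi_{by}(v).\tag{2}$$

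If $v$ is undefined the result is $0$, and we discard the candidate. Otherwise $v\in V_{i+1}$, and its neighbors have depth at least $i$. The inner sum is $N(v\cdot b)$ if $v\cdot b\in V_i$, and $0$ otherwise. By (1), the result is $N(v)>0$.

The surviving candidates are thus access paths whose values of $N$ are known. By (a), they reach all of $V_{i+1}$.

*Compression.* Form the matrix of observed values $\chi_{by}(v)$, with a row for each surviving candidate and a column for each word $by$. A row depends only on the candidate's endpoint, so the rank is at most $|V_{i+1}|$. By (2), the vector of values of $N$ lies in the column space. Choose a basis among the columns, let $S_{i+1}$ be the corresponding words, and express that vector in this basis.

Every vertex of $V_{i+1}$ has a row, so (b) holds for $i+1$. The new coefficients solve a nonsingular $0/1$ system of order at most $n$, with integer right-hand sides at most $d^{i+1}$. By Cramer's rule they have polynomially many bits.

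*Thinning.* Put each surviving candidate $(A,ua)$ into $U_{i+1}$, independently, with probability

$$\frac{N(A\cdot u)}{N(A\cdot ua)}.$$

This is at most $1$ by (1). Let $X(v)$ count the entries ending at $v$. Given $U_i$, for $v\in V_{i+1}$ we have

$$\mathbb E\,X(v)=\sum_{v'\in V_i,\ v'\text{ adjacent to }v}\frac{N(v')}{N(v)}\,X(v').$$

By (1) this is a convex combination of the counts at depth $i$. It therefore lies in the interval in (a), and is at most $3h/2$.

Bernstein's inequality states that a sum of independent indicators with mean $\mu$ deviates from $\mu$ by more than $t$ with probability at most $2\exp(-t^2/(2\mu+2t/3))$. For $t=h/(2r)$ this is at most $2\exp(-h/(14r^2))\le\delta/n$. Outside this event, $v$ satisfies (a) for $i+1$.

Each vertex is considered at one depth only, so all stages succeed with probability at least $1-\delta$. Let $U$ be the concatenation of the lists $U_i$. Stage $i$ has at most $2dh|V_i|$ candidates. Each needs at most $(d+1)n$ probes, of length at most $2(i+1)\le2r$. Summing over $i$ gives the stated bounds. A run that would exceed them has already failed, and is stopped. ∎

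With $U$ in hand, the robot can run a breadth-first search without knowing which entries share an endpoint.

**Lemma 3** *Given a list $U$ of access paths having every vertex as an endpoint, the local connectivity within radius $L$ can be found in polynomial time with at most $(d+1)n^2|U|$ probes, each of length at most $L$.*

**Proof:** Fix a landmark $B$. In round $0$, mark the entries ending at $B$ as *resolved* by the empty word, and let $R_0$ consist of that word.

In round $j=1,\dots,L$, start with $R_j$ empty and consider in turn each unresolved entry $(A,u)$ with $|u|+j\le L$. Probe $(A,uy)$, first for the words $y$ already in $R_j$, and then for all words $y=ay'$ with $a$ a label and $y'\in R_{j-1}$. At the first answer $B$, mark the entry as resolved by $y$ and put $y$ in $R_j$.

We claim that an entry ending at $v$ is resolved in round $j$ exactly when

$$\operatorname{dist}(v,B)=j\quad\text{and}\quad\operatorname{depth}(v)+j\le L.$$

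This holds for $j=0$. Assume it for the rounds before $j$. An entry resolved in round $j$ satisfies the second condition and has $\operatorname{dist}(v,B)\le j$. Were the distance smaller, the entry would have been resolved earlier.

Conversely, suppose both conditions hold. Then the entry is still unresolved, and some neighbor $v\cdot a$ is at distance $j-1$ from $B$. This neighbor satisfies $\operatorname{depth}(v\cdot a)+j-1\le L$ and is the endpoint of an entry of $U$. That entry was resolved by some $y'\in R_{j-1}$, so $ay'$ takes $v$ to $B$. This proves the claim.

Applied to the entries of length $0$, the claim gives a shortest word to $B$ from each landmark within distance $L$.

Since the words already in $R_j$ are tried first, each vertex causes at most one new word to be stored. Hence $\sum_j|R_j|\le n$, and each entry uses at most $(d+1)n$ probes. Repeat for each $B$. ∎

**Lemma 4** *A probe $(A,w)$ of length at most $L$ can be answered correctly with probability at least $1-\delta$ using $O(K(L)\log(n/\delta))$ trials. Each trial starts at $A$ and takes at most $L$ moves.*

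**Proof:** Each trial assigns a score $Z_B$ to every landmark $B$. A trial that calls for a missing label is abandoned, with all scores zero.

*With guessing,* attempt $w$. If the robot ends at a landmark $B$, it makes a guess $Y$, where $Y=1$ means "no slip" and $Y=0$ means "slip". Set $Z_B=(Y-1+\gamma)/\theta$. All other scores are zero.

Given the trajectory, $(Y-1+\gamma)/\theta$ has mean $1$ if there was no slip and mean $0$ otherwise. Its variance is $\sigma^2=\gamma(1-\gamma)/\theta^2$ in both cases. Thus $\mu=\mathbb E Z_B$ is at least $\alpha^L$ if $A\cdot w=B$, and is zero otherwise. Also $\mathbb E Z_B^2\le\mu+\sigma^2$.

Average $Z_B$ over a batch of $M=\lceil16K_g(L)\rceil$ trials, and accept $B$ if the average exceeds $\alpha^L/2$. By Chebyshev's inequality, the error probability is at most $4(\mu+\sigma^2)/(M\mu^2)$ if $A\cdot w=B$, and at most $4\sigma^2\alpha^{-2L}/M$ otherwise. Both are at most $4K_g(L)/M\le1/4$.

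*With calibration,* we invert the slips. Considering a coordinate of largest absolute value shows that $\|Q_vf\|_\infty\ge\lambda\|f\|_\infty$ for every vector $f$. So $Q_v$ is invertible, and

$$C_v(a):=\sum_b|Q_v^{-1}(a,b)|\le1/\lambda.$$

Start with weight $W=1$. When the robot is at $v$ and the next label of $w$ is $a$, it attempts $b$ with probability $|Q_v^{-1}(a,b)|/C_v(a)$ and multiplies $W$ by $C_v(a)\operatorname{sign}Q_v^{-1}(a,b)$. The expectation of this multiplier times the indicator of actually following $a'$ is

$$\sum_bQ_v^{-1}(a,b)\,Q_v(b,a')=\mathbf 1[a=a'].$$

By induction along $w$, the score $Z_B=W\,\mathbf 1[\text{the trial ends at }B]$ has mean $\mathbf 1[A\cdot w=B]$. Also $Z_B^2\le K_c(L)$. A batch of $\lceil16K_c(L)\rceil$ trials with threshold $1/2$ therefore errs with probability at most $1/4$.

In either case, the majority of $O(\log(n/\delta))$ batches is wrong about a given $B$ with probability at most $\delta/n$. The same trials serve for all $B$. ∎

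For a desired factor $s>1$, put

$$\ell=\max\left\{1,\left\lceil\frac{2r}{s-1}\right\rceil\right\},\qquad L=2r+\ell.\tag{3}$$

When $r\ge1$ and $s=c/(c-2)$ for an integer $c>2$, this gives $L=cr$.

**Theorem 1** *A robot with guessing or calibration can learn the global connectivity of any landmark graph within a factor $s$, with probability at least $1-\delta$, in*

$$O\!\left(K(L)\cdot d\,(r+1)^2n^3\,(\tau+L)\log^2\frac n\delta\right)$$

*moves. With that probability all its routes are correct simultaneously, and those between landmarks at distance at most $L$ are shortest. Its computation takes $K(L)\cdot\operatorname{poly}(n,\tau,L,\log\frac1\delta)$ operations.*

**Proof:** By Markov's inequality, $2\tau$ random moves visit a given landmark with probability at least $1/2$, wherever they start. So a walk of $2\tau\lceil\log_2(4n/\delta)\rceil$ moves finds all of $D$, except with probability $\delta/4$.

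Apply Lemma 2 with failure probability $\delta/4$, then Lemma 3, then Lemma 1. This requires at most $P=O(d(r+1)^2n^3\log(n/\delta))$ probes of length at most $L$. Answer each by Lemma 4 with failure probability $\delta/(4P)$. The number of trials is at most some $J=O(PK(L)\log(n/\delta))$, and we may take $J\ge2\ln(4/\delta)$.

Before each trial the robot walks at random to the required landmark. Each block of $2\tau$ moves completes such a trip with conditional probability at least $1/2$. By Hoeffding's inequality, $4J$ blocks suffice for all the trips, except with probability $e^{-J/2}\le\delta/4$. The total is $O(J(\tau+L))$ moves, and the four failure probabilities sum to at most $\delta$. ∎

We have $K_g(L)\le\theta^{-2}\alpha^{-2L}$, since $\theta^2+\gamma(1-\gamma)\le1$. Convexity of $-\ln\alpha$ gives $\alpha^{-1}\le4^{1-\alpha}$ on $[1/2,1]$. Hence:

**Corollary 1** *Let $r\ge1$, let $c>2$ be an integer, and suppose that $\tau$ is polynomial in $n$. A guessing robot can learn the global connectivity within a factor $c/(c-2)$, with probability at least $1-\delta$, in time*

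$$\frac{\alpha^{-2cr}}{(2\gamma-1)^2}\,\operatorname{poly}\!\left(n,c,\log\tfrac1\delta\right).$$

*Here $\alpha^{-2cr}\le16^{(1-\alpha)cr}$, which is polynomial in $n$ whenever $(1-\alpha)cr=O(\log n)$.*

### 3.1 Limits on Map Learning

We now construct graphs in which the only way to avoid an experiment of length $L$ is to make too many detours. For a word $w$ and a starting landmark, the next lemma gives a vector $\kappa$ that records which hidden parameters affect the endpoint.

**Lemma 5** *Let $r\ge1$, $s>1$ and $k\in\{2,3\}$, and define $\ell,L$ by (3). There are a tree $\mathcal T$, an integer $m$, and landmark graphs $G_x$, $x\in\mathbb Z_k^m$, with parameter $r$ and degree at most $3k^3$. Their common vertex set consists of the tuples $(u,p,q,z)$ with $u\in\mathcal T$ and $p,q,z\in\mathbb Z_k$, and their landmarks are the tuples in which $u$ is a leaf. They have the following properties.*

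1. *The labels present depend only on $u$, and the next value of $u$ depends only on $u$ and the label followed.*
2. *If $w$ leads from a landmark to a landmark, its endpoint in $G_x$ is its endpoint in $G_0$ with $\kappa\cdot x$ added to $z$. The vector $\kappa$ does not depend on $x$, and is zero if $|w|<L$.*
3. *There are landmarks $A,B$ such that any one word is a route from $A$ to $B$ within a factor $s$ of shortest for at most a fraction $1/k$ of the vectors $x$.*

*If $s=1+2r/\ell$, the graphs have $O(r^2\ell)$ vertices.*

**Proof:** Suppose first that $\ell\ge2$. Since $s<1+2r/(\ell-1)$, we can choose $m$ with

$$1+\frac{2rm}{m(\ell-1)+2r+1}>s.\tag{4}$$

If $s=1+2r/\ell$, then $m=2r+2$ suffices.

The tree consists of a path on $m(\ell-1)+2$ vertices, the *spine*, with a path of $r$ edges hanging from each spine vertex. Divide the spine from left to right into *blocks* $0,\dots,m+1$. The two outer blocks have one spine vertex each, and the others have $\ell-1$. A hanging path belongs to the block of its spine vertex. The edges between blocks are *gates*.

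Put $x_0=x_{m+1}=0$. To each directed edge $uu'$ of $\mathcal T$ assign the map

$$\Phi^x_{uu'}(p,q,z)=\begin{cases}(x_j,\ 0,\ z+p)&\text{for a gate entering block }j\text{ from the left},\\(0,\ -x_j,\ z+q)&\text{for a gate entering block }j\text{ from the right},\\(0,\ 0,\ z)&\text{if }u'\text{ is a leaf},\\(p,\ q,\ z)&\text{otherwise.}\end{cases}$$

Join $(u,f)$ to $(u',f')$ for all $f,f'\in\mathbb Z_k^3$ whenever $u$ and $u'$ are adjacent. At $(u,f)$, give the label $(u',g)$ to the edge leading to $(u',\Phi^x_{uu'}(f)+g)$. Number these labels in an order depending only on $u$. Property 1 and the claims about depth, degree and size follow directly.

Now follow the same word from the same landmark in $G_x$ and $G_0$. Each $\Phi^0$ is linear and differs from $\Phi^x$ by a constant, so

$$\Phi^x(f)-\Phi^0(f')=\Phi^x(f-f').$$

The difference of the two triples therefore starts at zero and evolves by the maps $\Phi^x$. Inside block $j$, its first two coordinates are $(x_j,0)$ after entry from the left and $(0,-x_j)$ after entry from the right. A visit to a leaf resets them to $(0,0)$. Leaving to the right adds the first coordinate to the third, and leaving to the left adds the second.

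Call a passage through a block, from one gate to the other, *direct* if it visits no leaf. Let $\kappa_j$ be the number of direct passages through block $j$ to the right, minus the number to the left. The final difference is then $(0,0,\kappa\cdot x)$. A passage takes at least $\ell$ moves, counting both gates. At least $r$ moves precede it and at least $r$ follow it. This proves property 2.

Take $A$ over the leaf of block $0$ and $B$ over the leaf of block $m+1$. Their distance is $m(\ell-1)+2r+1$. A route that visits a leaf in each of the blocks $1,\dots,m$ is at least $2rm$ longer, which is too long by (4). An acceptable route therefore avoids the leaves of some block $j$. All its passages through that block are direct, so $\kappa_j=1$. By property 2, it ends at $B$ for at most a fraction $1/k$ of the vectors $x$.

If $\ell=1$, use a spine of two vertices and put $m=1$. Let the spine edge add $x_1$ to $z$ when crossed to the right, and subtract it when crossed to the left. Keep the other maps. Now $\kappa_1$ is the net number of crossings of this edge. It is zero for words between landmarks shorter than $2r+1=L$, and is $1$ for every route from the left leaf to the right leaf. ∎

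**Theorem 2** *Let $r\ge1$, $s>1$, $1/2<\alpha<1$ and $1/2<\gamma\le1$, and define $\ell,L$ by (3). Consider a robot with both guessing and calibration that makes at most $T$ moves, and learns the global connectivity within a factor $s$ with probability at least $2/3$.*

*(a) There is a family of graphs of degree at most $24$, with parameter $r$ and balanced slips, on which this requires*

$$T\ge\frac1{576}\min\{K_g(L),K_c(L)\}.$$

*(b) Suppose that the robot is also told, after every move, whether it slipped. There is such a family of degree at most $81$ on which it still requires*

$$T\ge\frac13\left(\frac2{1+\alpha}\right)^L\ge\frac13\,e^{(1-\alpha)L/2}.$$

*If $s=1+2r/\ell$, the graphs have $O(r^2\ell)$ vertices.*

**Proof:** Use the graphs of Lemma 5, with $k=2$ for (a) and $k=3$ for (b). The robot starts at $A$. With probability $1-\alpha$, the attempted label $(u',g)$ is replaced by $(u',g+(0,0,\xi))$, where $\xi$ is a uniformly random nonzero element of $\mathbb Z_k$. The matrices $Q_v$ are doubly stochastic and depend only on $u$.

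The coordinate $z$ passes additively through every map and affects no other coordinate. Slips therefore just add their sum to $z$. In particular, the robot's commands determine its position in $\mathcal T$.

Choose $x$ uniformly. By averaging, we may fix the robot's own random choices. Let $P_x$ be the distribution of its record of observations in $G_x$. If the record were drawn from $P_0$, its answer would be independent of $x$. So by property 3,

$$\Pr[\text{success}]\le\frac1k+\max_x\operatorname{TV}(P_x,P_0),\tag{5}$$

where TV is total variation distance. Call the moves between consecutive landmark visits a *leg*, and call a leg *long* if it has at least $L$ moves.

*Part (a).* The robot learns nothing during a leg, so its commands for the leg are determined when the leg begins. Its record consists of at most $T$ leg endpoints and at most $T$ guesses.

For distributions $P,P'$, let $H(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$. Write $K=\min\{K_g(L),K_c(L)\}$. Fix a partial record that is possible in both $G_x$ and $G_0$. We show that the two distributions of the next observation satisfy $H\le4/K$.

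Suppose the next observation is the endpoint of a leg of $t$ moves. It reveals $\kappa\cdot x+\pi$, where $\pi$ is the parity of the number of slips, and $\Pr[\pi=0]=(1+\lambda^t)/2$. If the leg is not long, then $\kappa=0$ and the distributions agree. Otherwise

$$H\le1-\sqrt{1-\lambda^{2t}}\le\lambda^{2L}=1/K_c(L).$$

Suppose instead that it is a guess. The guess is "no slip" with probability $1-\gamma+\theta\rho$, where $\rho$ is the conditional probability that the legs it covers had no slips. No earlier guess covered these legs, so the record depends on their slips only through their parities. Given $x$ and the record, their slips are therefore independent from leg to leg. Thus $\rho$ is the product, over these legs, of

$$\mathbf 1[\pi=0]\,\frac{2\alpha^t}{1+\lambda^t}.$$

Each factor is a conditional probability, and so is at most $1$. If none of the legs is long, the record implies the same parities in both graphs, and $H=0$. Otherwise $\rho\le2\alpha^L$ in both graphs. Writing $\eta,\eta'$ for the two probabilities of guessing "no slip", we have

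$$H=\tfrac12\left(\sqrt\eta-\sqrt{\eta'}\right)^2+\tfrac12\left(\sqrt{1-\eta}-\sqrt{1-\eta'}\right)^2.$$

If $\alpha^L\le1/4$, put $y=\theta\alpha^L$. Then $\eta,\eta'\in[1-\gamma,\,1-\gamma+2y]\subseteq[0,1/2]$, so

$$H\le\left(\sqrt\eta-\sqrt{\eta'}\right)^2\le\frac{4y^2}{1-\gamma+2y}\le\frac4{K_g(L)}.$$

The last step uses $K_g(L)=(\theta y+\gamma(1-\gamma))/y^2$.

If $\alpha^L>1/4$, then $K_g(L)\le4+16\gamma(1-\gamma)/\theta^2=4/\theta^2$. Since $\eta,\eta'\in[1-\gamma,\gamma]$, we again have

$$H\le\left(\sqrt\gamma-\sqrt{1-\gamma}\right)^2\le\theta^2\le4/K_g(L).$$

Pad the records to $2T$ observations. By these bounds, adding one observation decreases the sum of $\sqrt{P_xP_0}$ over partial records by at most $4/K$. Hence $H(P_x,P_0)\le8T/K$. The Cauchy–Schwarz inequality gives $\operatorname{TV}\le\sqrt{2H}\le4\sqrt{T/K}$. By (5) this must be at least $1/6$, so $T\ge K/576$.

*Part (b).* Guesses now add no information, since the robot can simulate them. Couple the runs in $G_x$ and $G_0$ to have the same slip times. While their records agree, they issue the same commands. The values $\xi$ of the slips in a leg are independent of everything seen before the leg's endpoint.

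A sum of $\nu$ independent signs modulo $3$ takes the values $1$ and $2$ with equal probability. This probability differs from that of $0$ by $2^{-\nu}$ in absolute value. The sum is therefore within total variation $2^{-\nu}$ of each of its translates.

We can thus couple the endpoints of a long leg with $\nu$ slips so that they differ with probability at most $2^{-\nu}$. The endpoints of other legs can be made to agree. Counting only the slips in a leg's first $L$ moves, the chance that it causes the first disagreement is at most

$$\left(\alpha+\frac{1-\alpha}2\right)^L.$$

There are at most $T$ legs, so (5) gives $2/3\le1/3+T((1+\alpha)/2)^L$. ∎

Part (a) also gives $T\ge K_c(L)/576$ for a calibrated robot that cannot guess, since only the estimate for endpoints is then needed. For fixed $\gamma<1$, both $K_g(L)$ and $\min\{K_g(L),K_c(L)\}$ are of order $\alpha^{-2L}$. Taking $s=c/(c-2)$ in the two theorems gives the following.

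**Corollary 2** *Fix $1/2<\gamma<1$ and $\delta=1/3$. Let $1/2<\alpha<1$, let $r\ge1$ and $c>2$ be integers, and let $n\ge Ccr^3$ for a suitable absolute constant $C$. With balanced slips, the worst-case number of moves needed to learn the global connectivity within a factor $c/(c-2)$ is, up to a factor polynomial in $n$,*

$$\alpha^{-2cr}\ \text{ with guessing},\qquad(2\alpha-1)^{-2cr}\ \text{ with calibration alone}.$$

Taking $r=1$ and $s=1+2/\ell$ in Theorem 2 gives graphs with $O(\ell)$ vertices. So for fixed $\alpha<1$, finding exactly shortest routes takes time exponential in the size of the graph, even when every vertex is within one step of a landmark.

## 4 Discussion

Theorem 1 involves the recovery time $\tau$ and requires guessing or calibration. Two examples show that neither feature can simply be omitted. The first also shows that the theorem of Basye and Dean must be read with a restriction on the slips, such as balance.

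**Proposition 1** *With unrestricted slips, a guessing robot may need $2^{\Omega(n)}$ moves to find routes between all landmarks with probability $2/3$, even when $r=1$, $d=4$ and $\alpha=3/5$.*

**Proof:** Take layers $0,\dots,2m$, where layer $j$ consists of $(j,0)$ and $(j,1)$. Join consecutive layers completely, and make the even layers landmarks. At a vertex of an odd layer, label the edge to $(j,b)$ by $(j\bmod4,\,b)$. Label the edges at landmarks arbitrarily. Slips have probability $2/5$, and outside layer $0$ they always lead to the layer below.

Consider two moves from layer $2i$, where $0<i<m$. All odd layers look alike, so the second command does not depend on the result of the first. If it names the residue of $2i$, the robot cannot reach layer $2i+2$. Otherwise it reaches layer $2i+2$ with probability at most $9/25$, and layer $2i-2$ with probability at least $2/5$.

In both cases the expectation of $(10/9)^i$ does not increase. From layer $0$ it increases by at most $1/9$. Stopping at the top layer and applying Markov's inequality, we find that the robot gets there within $T$ moves with probability at most $(T+1)(9/10)^m$. Until it does, it cannot detect an exchange of the names of the two top landmarks. ∎

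**Proposition 2** *For every $1/2<\alpha<1$ and all sufficiently large $r$, there are two environments with balanced slips that a robot without guessing or calibration cannot distinguish, and two landmarks between which no word is a route in both.*

**Proof:** Let $L=2r+1$. Take vertices $(j,z)$ with $0\le j\le L$ and $z\in\mathbb Z_3$, with landmarks at $j=0$ and $j=L$. Label $(\pm,g)$ leads to $(j\pm1,z+g)$, except that crossing between layers $r$ and $r+1$ also adds $\pm x$. In execution, a move in direction $\pm$ adds a further $\pm\xi$, where $\xi$ is drawn afresh and $\Pr[\xi=0]=\alpha$.

Put $\omega=e^{2\pi i/3}$. For large $r$, we can divide the probability $1-\alpha$ between $\xi=1$ and $\xi=2$ so that $\mu=\mathbb E\,\omega^\xi$ has argument $\pi/(3L)$. The first environment uses $x=0$ and $\xi$. The second uses $x=1$ and $-\xi$.

Consider a leg of $t$ moves that changes $j$ by $\varepsilon L$, where $\varepsilon\in\{-1,0,1\}$. Let $Z$ be its change in $z$ minus the sum of the commanded values $g$. The values of $\mathbb E\,\omega^Z$ in the two environments are

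$$|\mu|^te^{i\varepsilon\pi/3}\qquad\text{and}\qquad\omega^\varepsilon|\mu|^te^{-i\varepsilon\pi/3}.$$

These are equal, and this expectation determines a distribution on $\mathbb Z_3$. All observations therefore have the same distribution in both environments. Yet every word leading from layer $0$ to layer $L$ has different endpoints in the two. ∎

We have not tried to optimize the polynomial factor in Theorem 1. Also, Theorem 2 concerns robots that cannot sense the edge by which they enter a vertex. Basye and Dean discuss that further ability, *reverse movement certainty*, as a separate model. We leave the optimal rate in that model open.

## 5 Related Work

The closest work is that of Basye and Dean [1989] and of Basye, Dean and Vitter [1989; 1997]. Landmark graphs, guessing, and the passage from local to global connectivity are theirs. The latter authors also consider recovering the whole graph. We know of no earlier algorithm for this problem that avoids enumerating the words of length proportional to $r$, and of no matching lower bound.

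Dean *et al.* [1995] learn automata with noisy outputs, given a distinguishing sequence, but assume that transitions are free of error. Bender *et al.* [2002] map anonymous directed graphs with a movable pebble. Köse, Weinstein and LaValle [2026] reconstruct undirected graphs using a pebble and the ability to backtrack. These mapping algorithms also rely on exact movement, so long experiments are cheap for them. In our setting the length of an experiment determines its exponential cost, which is why Lemmas 2 and 3 must keep every probe short.

Several ingredients of our proofs are familiar. Tables of prefixes against suffixes are central to Angluin [1987], and the usefulness of having an access word for every state goes back to Angluin [1981]. Retaining only a linear basis of words is the device of Tzeng [1992]. Our thinning step is related to the reduction from sampling to counting of Jerrum, Valiant and Vazirani [1986], and to the population methods of Aldous and Vazirani [1994]. What Lemma 2 adds is that undirectedness makes the required counts measurable, even at vertices that short probes cannot tell apart.

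The correction applied to guesses in Lemma 4 is the randomized-response estimator of Warner [1965]. The signed weights used under calibration are a classical form of the error cancellation of Temme, Bravyi and Gambetta [2017]. Theorem 2 applies the standard decay of a noisy parity and Le Cam's Hellinger-distance method to the graphs of Lemma 5.

## References

[Aldous and Vazirani, 1994] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proceedings of FOCS*, 1994.

[Aleliunas *et al.*, 1979] R. Aleliunas, R. Karp, R. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In *Proceedings of FOCS*, 1979.

[Angluin, 1981] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51, 1981.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

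[Basye and Dean, 1989] K. Basye and T. Dean. Map learning with indistinguishable locations. In *Proceedings of UAI*, 1989. Posted on arXiv in 2013.

[Basye, Dean and Vitter, 1989; 1997] K. Basye, T. Dean, and J. S. Vitter. Coping with uncertainty in map learning. In *Proceedings of IJCAI*, 1989, and Brown University report CS-89-27. Journal version in *Machine Learning*, 29:65–88, 1997.

[Bender *et al.*, 2002] M. Bender, A. Fernández, D. Ron, A. Sahai, and S. Vadhan. The power of a pebble: exploring and mapping directed graphs. *Information and Computation*, 176, 2002.

[Dean *et al.*, 1995] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18, 1995.

[Jerrum, Valiant and Vazirani, 1986] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

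[Köse, Weinstein and LaValle, 2026] A. Köse, V. Weinstein, and S. M. LaValle. What a fool believes: characterizing plausible environments from weak sensing histories. arXiv:2612.42372.

[Temme, Bravyi and Gambetta, 2017] K. Temme, S. Bravyi, and J. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119, 2017.

[Tzeng, 1992] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21, 1992.

[Warner, 1965] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60, 1965.
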